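# Optimal Approximation Exponents for the Combination of Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two belief networks can be merged once their arcs have been reversed so as to agree with a common ordering. Reversals generate new arcs, and Matzkevich and Abramson proved that minimizing their number is *NP*-hard, whether one network or both may be rearranged. This paper determines how well that minimum can be approximated. For networks on $n$ variables and every $\varepsilon>0$, it is *NP*-hard to distinguish pairs for which $n^\varepsilon$ new arcs suffice, with one network left untouched, from pairs that need $n^{2-\varepsilon}$ new arcs however both are rearranged. A ratio of $n^2$ is attainable, so the optimal exponent of both problems is 2. When the rearranged networks have no v-structures, we give an $O(n^{4/3}\log^6 n)$-approximation algorithm. For the one-sided problem, we prove that the exponent $4/3$ is optimal as well.

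## 1 INTRODUCTION

Experts who build belief networks for the same domain may disagree about the directions of the arcs, and the union of their graphs may then contain cycles. Arc reversal removes the cycles without asserting any independence that a contributor denies. Its price is additional arcs, each of which discards independencies and enlarges a probability table.

Matzkevich and Abramson [11] showed that the smallest price is *NP*-hard to find, and recommended heuristics. Their theorem leaves open whether a heuristic can always come close to the optimum. This paper shows that none can, unless $P=NP$. Every polynomial-time method produces $n^{2-\varepsilon}$ new arcs on some inputs for which $n^\varepsilon$ would do. The paper also shows that hardness of this strength depends on v-structures.

## 2 THE GENERAL APPROACH

An arc $u\to v$ of a directed acyclic graph (DAG) may be *reversed* if there is no other directed path from $u$ to $v$. The arc is turned around, and each endpoint inherits the other's remaining parents. After a sequence of reversals, an arc is *new* if its endpoints were nonadjacent in the original DAG. The problems of [11, Theorems 7 and 8] take two DAGs $D_1,D_2$ on a set $V$ of $n$ vertices.

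**MNAS**: *Apply reversals to $D_1$ so that its union with $D_2$ is acyclic, minimizing the number of new arcs.*

**2MNAS**: *Do the same with reversals allowed in both DAGs, minimizing the total number of new arcs.*

A *v-structure* is a pair of arcs $a\to x\leftarrow b$ with $a,b$ nonadjacent. A DAG without one is *decomposable*. The results, Theorems 5–8 below, are as follows.

| Problem | Attainable ratio | *NP*-hard ratio |
|---|---|---|
| **MNAS** and **2MNAS** | $n^2$ | $n^{2-\varepsilon}$ |
| **MNAS**, $D_1$ decomposable | $O(n^{4/3}\log^6 n)$ | $n^{4/3-\varepsilon}$ |
| **2MNAS**, both DAGs decomposable | $O(n^{4/3}\log^6 n)$ | no matching bound is proved |

For the lower bounds, the two networks simulate a monotone circuit. The obstacle is that an ordering may disobey a gate and pay only for the few arcs inside its gadget. We use v-structures to connect disobeyed gadgets to one another, so that every *pair* of them generates arcs. Gadgets that are obeyed cost almost nothing.

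The algorithm shows that this effect cannot be obtained without v-structures. It builds an ordering in rounds, and it confines all but a controlled number of new arcs to a small set of vertices.

## 3 PREVIOUS WORK

The reductions in [11] start from feedback arc set. Feedback problems are hard to approximate within every constant factor under the Unique Games Conjecture [5], and a recent preprint states this unconditionally [13]. They are approximable within $O(\log n\log\log n)$ [4], however, so they have no polynomial gap to pass on. Peña [15], building on [3], proved *NP*-hardness of finding a consensus of three DAGs with the fewest parameters. We know of no earlier polynomial-factor hardness result, or nontrivial approximation algorithm, for **MNAS** or **2MNAS**.

We use four published results. It is convenient to read an ordering backwards, as an *elimination order* $\sigma$. A DAG *respects* $\sigma$ if each vertex is eliminated after all its children. An *I-map* of $D$ is a DAG whose $d$-separations all hold in $D$. For $S\subseteq V$, let $An(S)$ consist of $S$ and its ancestors. Let $H_S$ be the moral graph of $D[An(S)]$, obtained by joining vertices with a common child and dropping directions.

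**Theorem 1** [14, 9]. *Among the I-maps of $D$ that respect $\sigma$, one, denoted $D_\sigma$, is contained in all the others. Let $S$ consist of $v$ and the vertices eliminated after it. Then $u\in S\setminus\{v\}$ is a parent of $v$ in $D_\sigma$ iff $H_S$ has a path from $u$ to $v$ with no interior vertex in $S$.*

We say that such a path *certifies* the arc.

**Theorem 2** [15, Section 6]. *A sequence of reversals that transforms $D$ into $D_\sigma$ can be found in polynomial time.*

Reversals always produce I-maps. Hence **2MNAS** amounts to choosing $\sigma$ to minimize the new arcs of $(D_1)_\sigma$ and $(D_2)_\sigma$. In **MNAS**, $D_2$ must also respect $\sigma$.

**Theorem 3** (Guruswami, Umans and Vadhan [7]). *Identify $\mathbb F_q^s$ with the polynomials of degree less than $s$, and fix an irreducible polynomial $E$ of degree $s$. For $z\in\mathbb F_q$, put*
$$\Gamma_z(f)=\big((f^{h^i}\bmod E)(z)\big)_{0\le i<m}.$$
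*For every set $U$ of at most $h^m$ polynomials, there are at least $(q-(s-1)(h-1)m)|U|$ distinct pairs $(z,\Gamma_z(f))$ with $z\in\mathbb F_q$ and $f\in U$.*

When $q$ and $h$ are powers of 2, each $\Gamma_z$ is additive, and $E$ can be found in deterministic polynomial time [17].

**Theorem 4** [16, 4]. *Consider a digraph whose vertex weights are at least 1. Let $\tau^*$ be the least weighted sum of nonnegative vertex lengths under which every directed cycle has length at least 1. A vertex set of weight $O(\tau^*\log^2(2+\tau^*))$ that meets all directed cycles can be found in polynomial time.*

## 4 FURTHER THEORETICAL DEVELOPMENT

For decomposable DAGs, Theorem 1 reduces to the familiar description of fill-in.

**Lemma 1.** *Let $D$ be decomposable. Nonadjacent vertices $a,b$ become adjacent in $D_\sigma$ iff the skeleton of $D$ has an $a$–$b$ path whose interior is eliminated before both.*

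**Proof.** Moralization adds no edges, which gives necessity. Conversely, a shortest such path is induced, so it has no collider. All its vertices are therefore ancestors of $a$ or $b$, and Theorem 1 applies. □

The rest of this section prepares the circuits used in the reductions. It is auxiliary, and it combines three earlier ideas:

- hashing a small set of true inputs inside a monotone circuit, due to Marx [10] (see also [6]);
- amplifying a gap with an unbalanced expanding graph, as in Umans [18];
- composing a circuit with itself, as in Alekhnovich et al. [1].

Circuits have AND and OR gates of fan-in two and no constants. Inputs also count as gates.

**Lemma 2.** *Fix $\theta>0$. From a 3CNF formula $\varphi$ on $s$ variables, with $s$ sufficiently large, one can construct in polynomial time a monotone circuit $C$ with $B\ge s$ inputs, and an integer $K$ with $B^{1-\theta}\le K\le B$, such that:*

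*(i) if $\varphi$ is satisfiable, $C$ accepts an assignment with at most $B^\theta$ true inputs;*

*(ii) otherwise, every accepted assignment has at least $K$ true inputs.*

**Proof.** Choose powers of two $h\in[s^m,2s^m)$ and $q\in(shm,2shm]$. Put $B=q^{m+1}$ and $K=h^m$. Then $B=\Theta(s^{(m+1)^2})$ and $K=\Theta(s^{m^2})$. For a large constant $m$, we therefore have $K\ge B^{1-\theta}$ and $(s+1)q\le B^\theta$.

The inputs are $y_{z,b}$, for $z\in\mathbb F_q$ and $b\in\mathbb F_q^m$. Regard a bit string $u$ of length at most $s$ as a vector in $\mathbb F_q^s$ by padding it with zeros. Given an assignment to the inputs, call $u$ *listed* if $y_{z,\Gamma_z(u)}$ is true for every $z$. Call $u$ *reachable* if all its proper prefixes are listed.

We use *observers*, which are automata that read a string bit by bit, with transitions that may depend on the position. There is one for each $z$, whose state after reading $u$ is $\Gamma_z(u)$; additivity supplies its transitions. There is also one for each clause, whose state records whether the clause is already satisfied. Write $\omega(u)$ for the state of observer $\omega$.

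Take a field of characteristic 2 whose size is polynomial and exceeds $2s^2K^2$. For an element $\xi$ of it, define the fingerprint $f_\xi(u)=\sum_i u_i\xi^i$. For each $\xi$, build the following gates, where $0\le j\le s$, $c$ is a fingerprint value, and $b$ is a state of $\omega$. The gate $R(0,c,\omega,b)$ is the constant true if $c=0$ and $b$ is the initial state, and false otherwise. Further,
$$L(j,c)=\bigwedge_z\bigvee_b\big(R(j,c,z,b)\wedge y_{z,b}\big),$$
$$R(j,c,\omega,b)=\bigvee\big(R(j-1,c',\omega,b')\wedge L(j-1,c')\big)\qquad(j\ge1).$$
The last disjunction is over the pairs $(c',b')$ that some value of the $j$th bit takes to $(c,b)$. The output is
$$\bigwedge_\xi\ \bigvee_c\ \bigwedge_{\text{clauses }\omega}R(s,c,\omega,\text{satisfied}).$$

By induction on $j$, a reachable string $u$ of length $j$ makes every $R(j,f_\xi(u),\omega,\omega(u))$ true. If $u$ is also listed, it makes $L(j,f_\xi(u))$ true. Listing all prefixes of a satisfying assignment takes at most $(s+1)q$ true inputs, which proves (i).

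Now suppose fewer than $K$ inputs are true. By Theorem 3, fewer than $K$ vectors are listed, so fewer than $2K$ strings of each length are reachable. Two distinct strings of equal length share a fingerprint for at most $s$ values of $\xi$. Hence some $f_\xi$ is injective on the reachable strings of each length.

For this $\xi$, the following two assertions hold by simultaneous induction on $j$.

- If $R(j,c,\omega,b)$ is true, there is a reachable $u$ of length $j$ with $f_\xi(u)=c$ and $\omega(u)=b$.
- If $L(j,c)$ is true, the unique reachable string of length $j$ and fingerprint $c$ is listed.

Indeed, the first assertion implies the second by injectivity, and the two together imply the first at $j+1$. If the circuit accepts, injectivity now shows that a single string satisfies every clause. This proves (ii).

Finally, replace the constant true by the OR of all inputs and the constant false by their AND, and reduce the fan-in to two. The replacements have the intended values unless all inputs are equal. The all-false assignment is rejected, and the all-true assignment has $B\ge K$ true inputs. □

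We need a version in which gates may be disobeyed at a price. Give each non-input gate $g$ two *options* $Y_1(g),Y_2(g)$. For an OR gate these are the singletons of its two arguments. For an AND gate both are the set of its arguments.

A *support* is a set $F$ of gates that contains the output. A gate $g\in F$ is *justified* if it is not an input and one of its options lies in $F$. The *level* of a gate is the length of a longest path to it from an input.

**Lemma 3.** *Fix $0<\eta<1$. From a sufficiently large 3CNF formula $\varphi$ on $s$ variables, one can construct in polynomial time a monotone circuit with positive integer gate weights $w$. Inputs have weight 1, the total weight is $M\ge s$, and there are $\delta\le M^\eta$ levels. Moreover:*

*(i) if $\varphi$ is satisfiable, some support has at most $M^\eta$ gates, and only its inputs are unjustified;*

*(ii) otherwise, the unjustified gates of every support weigh at least $\Lambda=M^{1-\eta}$.*

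**Proof.** Apply Lemma 2 with $\theta=\eta/3$, and let $C$ have $Z$ gates. Let $C_0$ be a single input. Form $C_i$ from a top copy of $C$ by replacing each input with the output of a separate copy of $C_{i-1}$. Give the non-input gates of the top copy weight $K^i$. Choose a constant $r$ with $Z\le B^{\theta r}$, and take $C_r$. Then
$$B^r\le M\le(rZ+1)B^r,\qquad \delta\le rZ+1.$$

In case (i), take the top gates that are true under the assignment of Lemma 2(i), and recurse into its true inputs. The resulting support has at most $(r+1)ZB^{\theta r}\le M^\eta$ gates.

In case (ii), we show by induction that every support $F$ of $C_i$ has unjustified weight at least $K^i$. This is clear if $i=0$ or a top gate is unjustified. Otherwise, the copies of $C_{i-1}$ whose outputs lie in $F$ define an assignment accepted by $C$. There are at least $K$ of these copies, and each contributes at least $K^{i-1}$. Finally, $K^r\ge B^{(1-\theta)r}\ge M^{1-\eta}$ for large $s$. □

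## 5 COMPLEXITY ANALYSIS

We begin with the upper bound against which the main result is measured. Its only content is a greedy test for optimum zero.

**Theorem 5.** ***MNAS** and **2MNAS** can be approximated within $n^2$ in polynomial time.*

**Proof.** The DAG $D_\sigma$ has no new arcs iff the following holds for every induced path $a-x-b$ of the skeleton. If $x$ is a collider, it is eliminated before both ends; otherwise, it is eliminated after at least one end. Necessity follows from Theorem 1. For sufficiency, orienting the skeleton by $\sigma$ preserves the v-structures, and so gives a DAG equivalent to $D$ [19].

Under these conditions, and the condition that $D_2$ be respected, a vertex that becomes eligible for elimination stays eligible. Greedy elimination therefore finds a solution of cost zero whenever one exists. Otherwise the optimum is at least 1, and every feasible order costs less than $n^2$. □

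The main result shows that this exponent cannot be lowered.

**Theorem 6.** *For every $\varepsilon>0$, it is NP-hard to distinguish pairs $(D_1,D_2)$ whose **MNAS** optimum is at most $n^\varepsilon$ from pairs whose **2MNAS** optimum is at least $n^{2-\varepsilon}$. Consequently, both problems are NP-hard to approximate within $n^{2-\varepsilon}$, for every $\varepsilon>0$.*

**Proof.** Assume $\varepsilon<1$. Take the circuit of Lemma 3 with $\eta=\varepsilon/5$, and call its output $o$. For use in the construction only, put $Y_1(g)=Y_2(g)=\{o\}$ for each input $g$.

*Construction.* The vertices are the following.

- For each gate $g$ and each $j\in\{1,2\}$: vertices $x_{g,j},c_{g,j},e_{g,j}$, and a *block* $A_{g,j}$ of $2w(g)$ vertices.
- For each level: a balanced binary tree with one leaf $t_g$ for each gate $g$ of that level.
- A set $P$ of $2M$ vertices.

Thus $M\le n\le14M$. Below, an arrow involving a set stands for all the corresponding arcs.

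In $D_1$, the trees are directed away from their roots, and each block is a complete DAG. The remaining arcs are
$$x_{g,j}\to A_{g,j},\qquad x_{g,j}\to c_{g,j}\leftarrow t_g,\qquad c_{g,j}\to A_{g,3-j}.$$
The last family is crossed, so the moral edge $x_{g,j}-t_g$ is present whenever some vertex of the *other* block remains.

The *key* of $g$ consists of $x_{g,1}$, $x_{g,2}$, and the tree path from the root to $t_g$. We say that $g$ has *fired* once its whole key is eliminated. The arcs of $D_2$ are
$$P\cup A_{g,j}\ \to\ e_{g,j}\ \to\ \mathrm{key}(g')\qquad\text{for }g'\in Y_j(g).$$
Both graphs are acyclic. The set $P$ makes reversals in $D_2$ expensive, as the extra parents do in [11, Theorem 8].

**Claim 1.** *If $\varphi$ is satisfiable, the **MNAS** optimum is $O(M^{2\eta}\log^2M)$.*

Let $F$ be the support of Lemma 3(i). By symmetry, assume $Y_1(g)\subseteq F$ for each non-input $g\in F$. Eliminate in two stages, always removing a block sinks first.

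1. Go through $F$ by increasing level. For a non-input $g$, eliminate $e_{g,1}$, then $A_{g,1}$, then $c_{g,2}$, and then what remains of its key. For an input, eliminate only what remains of its key.
2. Go through all levels in increasing order. At each, eliminate the remaining $e$-vertices, then the blocks, then the $c$-vertices, then the $x$-vertices, and then the tree from the leaves upward. Eliminate $P$ last.

The DAG $D_2$ respects this order. The options of a non-input gate lie on lower levels, and $o$ fires in stage 1, before any $e$-vertex of an input is removed.

Let $\Phi$ be the union of the keys of $F$, so that $|\Phi|=O(M^\eta\log M)$. Every vertex outside $\Phi$ is eliminated after all its proper descendants in $D_1$, and so leaves $An(S)$ at once.

Consider a shortest path certifying a new arc. Its interior lies in $\Phi$. If it has no interior, it is an edge added by moralization. The endpoint being eliminated then has a remaining proper descendant, so it lies in $\Phi$. In both cases, each endpoint is in $\Phi$ or is adjacent to $\Phi$ in the moral graph of $D_1$.

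Next, no endpoint lies in a block $A_{g,j}$ of a non-input gate. The moral neighbors of such a vertex are the rest of its block, $x_{g,j}$ and $c_{g,3-j}$, all of which are already its neighbors in $D_1$. The path would thus need $x_{g,j}$ as an interior vertex, with $g\in F$.

- For $j=1$ this is impossible, because the block is eliminated before $x_{g,1}$.
- For $j=2$, the vertex $c_{g,2}$ has left $An(S)$ before $x_{g,2}$ is eliminated. From then on, the neighbors of $x_{g,2}$ in $H_S$ lie in the clique $A_{g,2}\cup\{c_{g,1}\}$. So $x_{g,2}$ is not interior to a shortest path.

Outside these blocks, each vertex of $\Phi$ has at most five moral neighbors. All new arcs therefore lie within a set of $6|\Phi|$ vertices, which proves the claim.

**Claim 2.** *If $\varphi$ is unsatisfiable, every order generates at least $M^{2-4\eta}/8$ new arcs.*

Fix an order, and let $T$ be the moment just after $o$ fires. Suppose $v\in P\cup A_{g,j}$ is eliminated while some gate of $Y_j(g)$ has not fired. Then $e_{g,j}\in An(S)$ in $D_2$, so every other remaining vertex of $P$ becomes a new parent of $v$.

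Apply this with an input $g$. If at least $M$ vertices of $P$ are eliminated before $T$, the first $M$ of them generate at least $M^2$ new arcs. We may therefore assume that at least $M$ vertices of $P$ remain at $T$.

The gates fired by time $T$ form a support. Let $g$ be one of its unjustified gates, possibly an input. Until $T$, both $Y_1(g)$ and $Y_2(g)$ contain a gate that has not fired. Thus each vertex of $A_{g,1}\cup A_{g,2}$ eliminated before $T$ receives at least $M$ new parents in $(D_2)_\sigma$.

Call $g$ *rushed* if at least $w(g)$ of these vertices are eliminated before $T$, and *open* otherwise. If the rushed gates weigh at least $\Lambda/2$, there are at least $M\Lambda/2$ new arcs, and we are done. Otherwise, by Lemma 3(ii), the open gates of some level weigh at least $\Lambda/(2\delta)$.

Let $g,g'$ be open gates of that level, possibly equal. At time $T$, each block of $g$ retains more than $w(g)$ vertices, and likewise for $g'$. Among these two or four blocks, let $A_{g,j}$ be the first to be exhausted, exchanging the names $g,g'$ if needed. Choose a different block $A_{g',j'}$.

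Take any $u\in A_{g,j}$ and $v\in A_{g',j'}$ that remain at $T$. When the first of $u,v$ is eliminated, all the blocks of $g$ and $g'$ still meet $S$. Hence the $c$-vertices of both gates lie in $An(S)$ in $D_1$, and $H_S$ contains the path
$$u-x_{g,j}-t_g-\cdots-t_{g'}-x_{g',j'}-v,$$
whose middle part runs through the tree. Its interior has been eliminated, since both gates have fired. So $u$ and $v$ are joined by a new arc.

Each unordered pair $\{g,g'\}$, including $g=g'$, thus contributes at least $w(g)w(g')$ arcs of its own. Their total is at least
$$\frac12\Big(\frac{\Lambda}{2\delta}\Big)^2\ge\frac{M^{2-4\eta}}8.$$

For large $M$, the two claims give the stated gap. The **2MNAS** optimum never exceeds the **MNAS** optimum, so both problems have a gap of $n^{2-2\varepsilon}$, and $\varepsilon$ is arbitrary. □

The arcs counted in Claim 2 join vertices that are nonadjacent in both inputs. Theorem 6 therefore also holds if one counts only those arcs of the union that occur in neither input skeleton.

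Next we turn to decomposable networks. The algorithm shares with the fill-in algorithm of Natanzon, Shamir and Sharan [12] the idea of confining new arcs to a small vertex set. Here that set is collected in rounds by linear programming, and a limited number of arcs outside it are allowed.

**Theorem 7.** *There is a polynomial-time $O(n^{4/3}\log^6n)$-approximation algorithm for **MNAS** with $D_1$ decomposable, and for **2MNAS** with both DAGs decomposable.*

**Proof.** By the proof of Theorem 5, we may assume that the optimum $k$ is positive. We may also assume that it is known, since we can try all values and keep the best result. Let $\sigma^*$ be an optimal order, and put $\lambda=\lceil n^{1/3}\sqrt k\rceil$.

The following definitions are made separately for the skeleton $G$ of each DAG that may be rearranged. Let $N[a]$ be the closed neighborhood of $a$. For a neighbor $x$ of $a$, let $U(a,x)$ be the union of the components of $G-N[a]$ that contain a neighbor of $x$. Lemma 1 gives two facts about any order.

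**(A)** If $a,b$ are joined by a new arc, then $b\in U(a,x)$ for some $x$ eliminated before both. To see this, take the vertex next to $a$ on a shortest certifying path.

**(B)** Let $Q\subseteq U(a,x)$ be a component of $G-N[a]$. If $x$ is eliminated before $a$ and before some vertex of $Q$, then $a$ gets a new neighbor in $Q$. To see this, walk from $x$ through $Q$ toward that vertex, and stop at the first vertex later than $x$.

*Rounds.* Let $S$ be the set of vertices not yet eliminated, and suppose $|S|\ge\lambda$. For each ordered pair of adjacent vertices $a,x\in S$, place the following requirements on $x$.

- If $|U(a,x)\cap S|\ge\lambda$, then $a$ must precede $x$, unless we buy a *mark* for $a$. A mark costs $\lceil\lambda^2/\sqrt k\rceil$.
- Otherwise, call $(a,x)$ *small*. Each $b\in U(a,x)\cap S$ must precede $x$, unless we buy a *license* for $(a,b)$. A license costs 1.

For **MNAS**, we also require, with no exemption, that the $D_2$-children of $x$ in $S$ precede $x$.

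Marks and licenses are called *permits*. A *batch* is a nonempty sequence of distinct vertices of $S$, together with permits, that meets the requirements on all its members. A round finds a batch and eliminates it. When fewer than $\lambda$ vertices remain, we eliminate them in any feasible order.

**Claim 3.** *There is a batch of length $\lambda$ and price at most $12\lambda^2\sqrt k$.*

Let $X^*$ be the first $\lambda$ vertices of $S$ in $\sigma^*$, and buy the permits they need. Throughout this claim, "before" and "after" refer to $\sigma^*$.

Suppose $x\in X^*$ needs a mark for $a$. Fewer than $\lambda$ vertices of $S$ come before $x$, so some vertex of $U(a,x)$ comes after $x$. By (B), $a$ is an endpoint of a new arc. There are thus at most $2k$ marks, costing at most $4\lambda^2\sqrt k$.

Now suppose $x\in X^*$ needs a license for $(a,b)$. If $x$ comes before $a$, then by (B) the component $Q$ of $G-N[a]$ containing $b$ holds a new neighbor of $a$. There are at most $2k$ such pairs $(a,Q)$, each with $|Q\cap S|<\lambda$. They account for at most $2k\lambda\le2\lambda^2\sqrt k$ licenses.

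If $a$ comes before $x$, then $a\in X^*$. Fix $G$ and $a$. Scan, from last to first, the vertices $x\in X^*$ after $a$ for which $(a,x)$ is small. *Keep* $x$ if some component $Q_x\subseteq U(a,x)$ has a vertex after $x$ and has no neighbor among the vertices kept so far. Every $b$ in question lies in $U(a,x')$ for some kept $x'$.

The components $Q_x$ of kept vertices are distinct. For each kept $x$, choose $z_x\in Q_x$ by walking from $x$ as in (B). If $x'$ is kept and comes after $x$, then $z_x$ and $x'$ are nonadjacent, and the path
$$z_x-\cdots-x-a-x'$$
certifies a new arc between them. These arcs are distinct. So the number $\mu$ of kept vertices satisfies $\binom\mu2\le k$, which gives $\mu\le3\sqrt k$. Summing over $a\in X^*$ and at most two graphs gives at most $6\lambda^2\sqrt k$ further licenses. This proves the claim.

**Claim 4.** *A batch of price $O(\lambda\sqrt k\log^3n)$ per vertex can be found in polynomial time.*

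All requirements waived by a permit $\pi$ name the same predecessor $p(\pi)$. This is $a$ for a mark on $a$, and $b$ for a license on $(a,b)$. Form a digraph on $S$ and the permits. It has arcs $p(\pi)\to\pi\to x$ for each waivable requirement, and a direct arc $p\to x$ for each other requirement.

Solve the following linear program, with variables $y_x,z_\pi\in[0,1]$. Minimize $\sum_\pi\mathrm{price}(\pi)z_\pi$ subject to:

- $\sum_{x\in S}y_x\ge\lambda$;
- $y_x\le y_{p(\pi)}+z_\pi$ for each waivable requirement, and $y_x\le y_p$ for each other one;
- $\sum_{\pi\in\mathcal C}z_\pi\ge y_x$ for each directed cycle $\mathcal C$ and each $x\in S$ on it.

Shortest-path computations separate the cycle constraints, so this takes polynomial time. The batch of Claim 3 gives a feasible solution: tracing backwards a cycle through one of its members with no bought permit would make that member precede itself. The optimal value $\zeta$ is therefore at most $12\lambda^2\sqrt k$.

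Values $y_x<1/(2n)$ contribute at most $1/2$ to $\sum y_x$. Grouping the others by powers of two, we find $\beta\in(0,1]$ such that
$$|\{x:y_x\ge\beta\}|=\Omega\Big(\frac{\lambda}{\beta\log n}\Big).$$
For $\tau\in[\beta/2,\beta]$, let $X=\{x:y_x\ge\tau\}$. Buy each $\pi$ that has an arc into $X$ and has $p(\pi)\notin X$. For uniformly random $\tau$, this happens with probability at most $2z_\pi/\beta$. Trying all the distinct sets $X$, we find one for which the price is at most $2\zeta/\beta$. No direct arc enters $X$ from outside.

Now restrict the digraph to $X$ and the permits. Every cycle has $z$-length at least $\beta/2$, and in particular contains a permit. Bypass the vertices of $X$, joining $\pi$ to $\pi'$ whenever a path through $X$ does so. The lengths $2z_\pi/\beta$ are feasible in Theorem 4. So a further price of $O(\zeta\beta^{-1}\log^2n)$ buys permits that meet every cycle.

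Delete the bought permits and order $X$ topologically. This gives a batch, and dividing its price by $|X|$ proves the claim.

*Counting new arcs.* By Claim 4, the total price over all rounds is $O(n\lambda\sqrt k\log^3n)$. This bounds the number of licenses. It also shows that the number of marks is $O(nk\lambda^{-1}\log^3n)$.

Consider a new arc between $a$ and $b$, not both among the last vertices left over after the rounds. Take $x$ as in (A). It is eliminated in some round, and $a,b\in S$ in that round. Since $x$ precedes both, either $a$ was marked or $(a,b)$ was licensed. The same holds with $a$ and $b$ exchanged. So the arc has a license, or both its endpoints are marked. The number of new arcs is therefore
$$O\Big(\lambda^2+n\lambda\sqrt k\log^3n+\frac{n^2k^2}{\lambda^2}\log^6n\Big)=O(k\,n^{4/3}\log^6n).\qquad\square$$

Finally, the exponent in Theorem 7 is the right one for **MNAS**.

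**Theorem 8.** *For every $\varepsilon>0$, it is NP-hard to distinguish **MNAS** optimum at most $n^\varepsilon$ from optimum at least $n^{4/3-\varepsilon}$, even when $D_1$ is decomposable.*

**Proof.** Use Lemma 3 with $\eta=\varepsilon/5$, where $\varepsilon<1$. The DAG $D_1$ is the disjoint union of the following pieces, none of which has a v-structure.

- A balanced binary tree, directed away from its root, with a leaf $t_g$ for each input $g$. Each $t_g$ is given one further child $\ell_g$. The key of $g$ is the path from the root to $t_g$.
- For each non-input $g$, two complete DAGs $A_{g,1},A_{g,2}$, each on $w(g)\lceil\sqrt M\rceil$ vertices, and a vertex $x_g$ with arcs to all of them. The key of $g$ is $\{x_g\}$.

The DAG $D_2$ has arcs $A_{g,j}\to\mathrm{key}(g')$ for $g'\in Y_j(g)$, and arcs $\ell_g\to x_o$, where $o$ is the output. We have $M\le n=O(M^{3/2})$.

Suppose $\varphi$ is satisfiable, and take $F$ from Lemma 3(i). Go through $F$ by increasing level. For an input, eliminate what remains of its key. For a non-input, eliminate the block of a justifying option and then $x_g$. Afterwards, eliminate all the $\ell_g$, then the rest of the tree from the leaves upward, and then the remaining gadgets by level, blocks first. The DAG $D_2$ respects this order.

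Each $x_g$ is eliminated after one of its two blocks, so by Lemma 1 its gadget gets no new arc. In the tree, an interior vertex of a certifying path is eliminated before one of its descendants, so it lies in a key of $F$. New arcs thus join only vertices of these keys and their children, and there are $O(M^{2\eta}\log^2M)$ of them.

Suppose $\varphi$ is unsatisfiable, and fix an order that $D_2$ respects. Just after $x_o$ is eliminated, the fired gates form a support. If a non-input $g$ in it is unjustified, then $x_g$ is gone, while $D_2$ has forced both its blocks to remain intact. This generates at least $w(g)M$ new arcs between the blocks. Also, all the $\ell_g$ still remain, and those belonging to fired inputs become pairwise adjacent.

By Lemma 3(ii), either the unjustified non-inputs weigh at least $\Lambda/2$, or at least $\Lambda/2$ inputs have fired. Either way there are $\Omega(M^{2-2\eta})$ new arcs, which is at least $n^{4/3-\varepsilon}$ for large $M$. □

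## 6 SUMMARY

The two arc-minimization problems of Matzkevich and Abramson have optimal approximation exponent 2, unless $P=NP$. Heuristics that choose a fusion ordering, such as that of Puerta et al. [8], can therefore have no worst-case guarantee substantially better than that of an arbitrary ordering preceded by a test for cost zero.

Without v-structures a better guarantee exists, and for the one-sided problem the optimal exponent is exactly $4/3$. For two decomposable networks that may both be rearranged, we have proved only that the exponent is at most $4/3$. Its exact value remains open.

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66, 2001.

[2] R. D. Shachter. Evaluating influence diagrams. *Operations Research* 34, 1986. (The arc-reversal operation.)

[3] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5, 2004.

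[4] G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.

[5] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM J. Comput.* 40, 2011.

[6] V. Guruswami, B. Lin, X. Ren and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[7] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.

[8] J. M. Puerta, J. A. Aledo, J. A. Gámez and J. D. Laborda. Efficient and accurate structural fusion of Bayesian networks. *Information Fusion* 66, 2021.

[9] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

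[10] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS* 79, 2013.

[11] I. Matzkevich and B. Abramson. Some complexity considerations in the combination of belief networks. *UAI*, 1993. arXiv:1303.1472.

[12] A. Natanzon, R. Shamir and R. Sharan. A polynomial approximation algorithm for the minimum fill-in problem. *SIAM J. Comput.* 30, 2000.

[13] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[14] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[15] J. M. Peña. Finding consensus Bayesian network structures. *JAIR* 42, 2011. arXiv:1101.1715.

[16] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[17] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54, 1990.

[18] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

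[19] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
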